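# Epitome driven 3-D segmentation with large dictionaries: inference up to the *critical* point

Claude

*Autonomous unpublished manuscript*

## Abstract

We study probabilistic inference in the segmentation model of Motwani et al., a Markov Random Field (MRF) on a voxel lattice whose foreground must match an *epitome*, that is, a histogram over a dictionary of words. Each word adds a global, non-submodular term, and direct methods take time exponential in the number of words. We show when this cost can be avoided. Suppose that the unary terms are bounded, that the smoothness weights are at most a fixed value below the critical point of the lattice, and that each word occurs at least a sufficiently large constant number of times. Then a segmentation of $n$ voxels can be sampled to any fixed accuracy in $O(n^2)$ operations, and the partition function has a fully polynomial randomized approximation scheme. This holds for any number of words, any placement of the words in the image, any epitome, and any penalty strength, including exact matching. Above the critical point both tasks are NP-hard, even with zero unary terms and arbitrarily frequent words. For such dictionaries, the computational threshold is therefore exactly the phase transition of the 3-D Ising model.

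## 1 Introduction

Neuroimaging studies often compare one specific brain structure across groups of subjects. Local appearance alone does not identify such a structure. Motwani, Adluru, Hinrichs, Alexander and Singh [1] therefore assign each voxel a word from a dictionary of tensor features, and add to the MRF energy a squared penalty on the difference between the foreground word counts and an expert-derived epitome. Their model builds on cosegmentation [2, 3], and their algorithm returns one low-energy labeling.

A group comparison also needs to know how certain that labeling is. One would like the probability that each voxel belongs to the structure, and the distribution of the structure's volume. These are questions about the Gibbs distribution of the energy, and we can answer them if we can sample from it.

The obstacle is the size of the dictionary. A single word count can often be matched by adjusting the unary terms and rejecting samples, but the cost of rejection multiplies across words. The voxels of one word may also be scattered throughout the image, so the histogram term destroys the locality of the lattice. We ask whether a large dictionary makes inference intrinsically harder.

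The **key contributions** of this paper are:

**(i)** We give an exact reparameterization that replaces an arbitrarily stiff penalty on a frequent word by a slowly varying one.

**(ii)** For bounded unary terms, any fixed subcritical smoothness, and dictionaries without rare words, we prove that the resulting Markov chain has a spectral gap independent of the image and the dictionary. This gives quadratic-time sampling, even with a number of exact constraints proportional to the number of voxels (Theorem 1).

**(iii)** We prove that inference with such dictionaries is NP-hard at every supercritical smoothness (Theorem 2).

## 2 Preliminaries

We first recall two facts about MRFs without a histogram term, and then review earlier work on count constraints.

### 2.1 Markov Random Fields on the voxel lattice

Fix $d\ge2$ and a finite symmetric set $\mathcal N\subset\mathbb Z^d\setminus\{0\}$ containing the unit vectors. Put $\Delta=|\mathcal N|$, and write $i\sim j$ if $i-j\in\mathcal N$. The setting of [1] has $d=3$ and $\Delta=18$.

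An image is a finite set $V\subset\mathbb Z^d$ of $n$ voxels. A *plain MRF* gives a labeling $x\in\{0,1\}^V$ probability proportional to $e^{-E_0(x)}$, where

$$E_0(x)=\sum_{i\sim j}c_{ij}|x_i-x_j|+\sum_i w_ix_i,\qquad c_{ij}\ge0,$$

and each edge is counted once. This is a ferromagnetic Ising model with couplings $c_{ij}/2$. Let $c^*\in(0,\infty)$ be the critical value of a uniform weight on the infinite lattice.

For a function $f$ of binary variables, $\nabla_uf$ denotes the change in $f$ when variable $u$ is flipped.

**Fact 1.** *For each $\bar c<c^*$ there is a constant $C_0$ such that every plain MRF with $c_{ij}\le\bar c$, on any $V$ and with arbitrary real unary terms, satisfies*

$$\operatorname{Var}\Phi\le C_0\sum_i\mathbb E(\nabla_i\Phi)^2\quad\text{for all }\Phi.$$

This follows from the log-Sobolev inequality of Bauerschmidt and Dagallier [4], which uses the correlation inequality of Ding, Song and Sun [5]. Their constant is controlled by the norm of the coupling matrix and the zero-field susceptibility. The susceptibility is uniformly bounded here by Griffiths' inequalities and [6].

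**Fact 2.** *For each $c>c^*$ there is $p\in(\frac12,1)$ with the following property. Consider the plain MRF on a cube, with $c_{ij}=c$ and $w=0$. For every $\ell$, one can choose the cube and $\ell$ of its voxels so that their joint law is arbitrarily close to*

$$\tfrac12\operatorname{Ber}(p)^{\otimes\ell}+\tfrac12\operatorname{Ber}(1-p)^{\otimes\ell}.\tag{1}$$

Indeed, the infinite-volume free state is the equal mixture of the plus and minus states [7]. Both of these are tail trivial, so distant voxels are asymptotically independent in each.

### 2.2 From one count constraint toward many

A single fixed count gives the canonical Ising model. Lu and Yau [8] and Cancrini and Martinelli [9] analyze its dynamics on lattices under spatial mixing assumptions. Carlson, Davies, Kolla and Perkins [10] determine its computational thresholds on graphs of bounded degree.

Anari, Koehler and Vuong [11, Theorem 10] allow one arbitrarily strong squared count penalty, provided that the remaining interaction matrix is positive semidefinite with norm below $1/2$. On large six-neighbor lattices this reaches $c\approx1/12$, whereas numerically $c^*\approx0.443$. Koehler, Lee and Risteski [12] allow general negative definite interactions, at a cost exponential in the magnitude of their trace. Chen and Gu [13] treat many log-concave count factors, but without a smoothness term. To our knowledge, no earlier result reaches the critical point with a number of constraints proportional to $n$.

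Our analysis combines two known tools. The first is the Bochner identity for birth and death processes of Boudou, Caputo, Dai Pra and Posta [14]. Kondratiev, Kuna and Ohlerich [15] exploited positive definiteness in this identity. The second is Knabe's method of deriving a global spectral gap from gaps in finite boxes [16]. Section 4 puts histogram constraints in a form to which both tools apply.

## 3 Inference Model

The dictionary partitions $V$ into nonempty bins $B_1,\dots,B_\beta$, one for each word, of sizes $m_b=|B_b|$. Given an epitome $h\in\mathbb R^\beta$ and weights $\lambda_b\in[0,\infty]$, define

$$E(x)=E_0(x)+\sum_{b=1}^{\beta}\lambda_b\Big(\sum_{i\in B_b}x_i-h_b\Big)^2,\qquad Z=\sum_xe^{-E(x)},\qquad \mu(x)=\frac{e^{-E(x)}}Z.\tag{2}$$

With equal weights $\lambda_b$, this is the energy of [1] up to an additive constant. The value $\lambda_b=\infty$ requires the count to equal $h_b$, which must then belong to $\{0,\dots,m_b\}$.

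Call a word **$M$-rare** if $m_b<M$ and $\lambda_b>1/M$. Rare words can change the underlying MRF substantially. For example, take two copies of a cube with weight $c$, and give each pair of corresponding voxels its own word with exact count one. The result is a single cube with weight $2c$, which is supercritical if $c>c^*/2$.

Throughout Sections 4 and 5 we fix $\bar c<c^*$ and $W<\infty$, and assume

$$0\le c_{ij}\le\bar c,\qquad |w_i|\le W.\tag{3}$$

The letter $C$ denotes positive constants depending only on $d,\mathcal N,\bar c,W$. Running times count arithmetic operations, evaluations of elementary functions, and random draws. Until the last step of Proposition 1, all $\lambda_b$ are finite.

## 4 Reparameterization and Chain Construction

We rewrite $\mu$ in three exact steps.

**Edge variables.** For each edge $e=\{i,j\}$, choose $c'_e\ge0$ with $\cosh c'_e=e^{c_{ij}}$. The classical decoration identity [17] reads

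$$\sum_{s_e\in\{0,1\}}e^{-c'_e(|x_i-s_e|+|x_j-s_e|)}=(1+e^{-2c'_e})\,e^{-c_{ij}|x_i-x_j|}.$$

After introducing the variables $s_e$, voxel $i$ carries the factor

$$\exp\Big(-w_ix_i-\sum_{e\ni i}c'_e|x_i-s_e|\Big).\tag{4}$$

Given $x$, the $s_e$ are independent, and each takes either value with probability at least $1/C$.

**Marked voxels.** If $h_b\le m_b/2$, call the foreground voxels of $B_b$ *marked*. Otherwise call its background voxels marked, and replace $h_b$ by $m_b-h_b$. In both cases, a bin with $t$ marked voxels has weight

$$\psi_b(t)=e^{-\lambda_b(t-h_b)^2},\qquad h_b\le m_b/2.$$

Let $q_i^0(s)$ and $q_i^1(s)$ be the values of (4) when $i$ is unmarked and marked, respectively. Their ratio $\rho_i(s)=q_i^1(s)/q_i^0(s)$ lies in $[e^{-D},e^D]$, where $D=W+\Delta\operatorname{arccosh}(e^{\bar c})$.

**Active and passive voxels.** Put $a=e^{-D}/2$. Split the marked state into an *active* state of relative weight $\rho_i(s)-a\ge a$ and a *passive* state of relative weight $a$. This resembles the thinning used in field dynamics [18]. The feature we need is that the passive weight depends on neither $i$ nor $s$.

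Let $y_i$ indicate that $i$ is active, and put $N_b=\sum_{i\in B_b}y_i$. Summing out the passive voxels gives the following law for $\eta=(y,s)$:

$$\pi(\eta)\propto G(\eta)\prod_b\phi_b(N_b),\tag{5}$$

where

$$G(\eta)=\prod_iq_i^0(s)\big(\rho_i(s)-a\big)^{y_i},\qquad
\phi_b(N)=\sum_{t=0}^{m_b-N}\binom{m_b-N}{t}a^t\psi_b(N+t).$$

A sample from $\pi$ yields a sample from $\mu$. In each bin, draw $t$ in proportion to the summands of $\phi_b(N_b)$, and make a uniformly random set of $t$ non-active voxels passive.

The passive voxels absorb changes in the active count. To quantify this, define

$$z_b(N)=\frac{\phi_b(N+1)}{\phi_b(N)}\quad(0\le N<m_b),\qquad z_b(m_b)=z_b(m_b-1).$$

**Lemma 1.** *We have $0<z_b<1/a$, and for $0\le N<m_b$,*

$$0\le z_b(N)-z_b(N+1)\le\frac8a\min\{\lambda_b,\,1/m_b\}.$$

*Proof.* Drop the index $b$. Given $N$ active voxels, the passive set $I$ has probability proportional to $a^{|I|}\psi(N+|I|)$. For distinct non-active voxels $i,j$,

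$$p:=\Pr(i\in I)=az(N),\qquad p':=\Pr(j\in I\mid i\in I)=az(N+1).$$

The first formula gives $0<z<1/a$. For the remaining claim we may assume $N\le m-2$.

Put $S(t)=\sum_k\binom{m-N-2}{k}a^k\psi(t+k)$. The four outcomes for $i$ and $j$ have weights $S(N)$, $aS(N+1)$, $aS(N+1)$ and $a^2S(N+2)$. The sequence $S$ is a convolution of log-concave sequences, so it is log-concave. The sequence $e^{\lambda t^2}S(t)$ is a positive combination of exponentials, so it is log-convex. Hence the odds ratio satisfies

$$e^{-2\lambda}\le\frac{S(N)S(N+2)}{S(N+1)^2}\le1.$$

Writing $p''=\Pr(j\in I\mid i\notin I)$, we obtain $e^{-2\lambda}p''\le p'\le p\le p''$. Thus

$$0\le z(N)-z(N+1)\le2\lambda z(N)\le2\lambda/a.\tag{6}$$

It remains to prove the bound $8/(am)$, which is immediate for $m<8$. Let $m\ge8$.

If $N\le3m/4$, put $k=m-N$. Then

$$0\le\operatorname{Var}|I|=kp(1-p)-k(k-1)p(p-p'),$$

so $p-p'\le1/(k-1)\le8/m$.

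If $N>3m/4$, then $h\le m/2$ gives $\psi(t+1)\le e^{-\lambda m/2}\psi(t)$ for all $t\ge N$. Comparing the sums for $\phi(N+1)$ and $\phi(N)$ termwise gives $z(N)\le e^{-\lambda m/2}$. By (6), the difference is at most $2\lambda e^{-\lambda m/2}\le4/m\le 8/(am)$. ∎

**The chain.** Let $U$ index all voxel and edge variables of $\eta$. Write $\eta+u$ for the result of changing $\eta_u$ from $0$ to $1$. Every variable moves from $1$ to $0$ at rate one, and from $0$ to $1$ at rate

$$r_u(\eta)=\frac{\pi(\eta+u)}{\pi(\eta)}.$$

Set $r_u=0$ when $\eta_u=1$. For a voxel $i\in B_b$,

$$r_i=g_i\,z_b(N_b),\qquad g_i=(1-y_i)(\rho_i(s)-a).\tag{7}$$

All rates are at most a constant $R\ge1$. The rates at which edge variables flip are also bounded below by a positive constant.

The chain is reversible with respect to $\pi$. Its negative generator is $H=\sum_uH_u$, where $H_uf=-(\eta_u+r_u)\nabla_uf$. With inner products in $L^2(\pi)$,

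$$\mathcal E_u(f):=\langle f,H_uf\rangle=\mathbb E[r_u(\nabla_uf)^2]=\mathbb E[\eta_u(\nabla_uf)^2].\tag{8}$$

Put $\mathcal E=\sum_u\mathcal E_u$. The *spectral gap* is the largest $\gamma$ such that $\gamma\operatorname{Var}f\le\mathcal E(f)$ for all $f$. The same recipe defines a chain and a gap for any positive distribution on binary variables.

## 5 Mixing and Approximation analysis

Assume that no word is $M$-rare. By Lemma 1, each $z_b$ decreases by at most $\zeta=8/(aM)$ per step. We first bound the gap inside a cube, where $z_b$ is almost constant. We then show that all long-range histogram interactions have a favorable sign when summed together.

### 5.1 The gap inside a cube

The *support* of $y_i$ is $\{i\}$, and the support of $s_e$ is the pair of endpoints of $e$. For a cube $\Lambda\subset\mathbb Z^d$, let $U_\Lambda$ consist of the variables supported in $\Lambda$. Fix all variables outside $U_\Lambda$. The factors of $G$ belonging to voxels outside $\Lambda$ are then constant.

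A *frozen model* is a law on $\{0,1\}^{U_\Lambda}$ proportional to

$$G(\eta)\prod_{i\in V\cap\Lambda}z_i^{y_i},\qquad\text{with constants } 0<z_i<1/a.$$

**Lemma 2.** *Every frozen model has gap at least a constant $\gamma_0>0$, independent of the cube, the outside values and the $z_i$.*

*Proof.* Summing over $y_i$ leaves the factor

$$(1-az_i)\,q_i^0(s)+z_i\,q_i^1(s).$$

Both coefficients are positive. Hence $s$ has the same law as the edge variables of a plain MRF $x$ on $V\cap\Lambda$, with the original smoothness weights and some real unary terms. Fact 1 applies to this MRF.

Let $F$ be a function of $s$, and put $\Phi(x)=\mathbb E[F\mid x]$. Conditional independence gives $\mathbb E\operatorname{Var}(F\mid x)\le\sum_e\mathbb E(\nabla_eF)^2$. Flipping $x_i$ changes only the laws of the at most $\Delta$ edge variables at $i$, and every assignment of these has conditional probability at least $1/C$. Therefore

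$$(\nabla_i\Phi)^2\le C\sum_{e\ni i}\mathbb E[(\nabla_eF)^2\mid x].$$

Fact 1 and the law of total variance now give

$$\operatorname{Var}F\le C\sum_e\mathbb E(\nabla_eF)^2.\tag{9}$$

Next take any $f(y,s)$ and put $F=\mathbb E[f\mid s]$. Given $s$, the $y_i$ are independent with odds $z_i(\rho_i(s)-a)$. Let $\operatorname{Var}_i$ denote variance over $y_i$ given all other variables. Then

$$\operatorname{Var}f\le\sum_i\mathbb E\operatorname{Var}_if+\operatorname{Var}F.\tag{10}$$

Flipping $s_e$, for $e=\{i,j\}$, changes two of these odds by bounded factors. The likelihood ratio $\vartheta$ of the new law of $y$ to the old one is thus at most $C$, and depends on $y$ only through $y_i,y_j$. We have

$$\nabla_eF=\mathbb E[\vartheta\,\nabla_ef\mid s]+\mathbb E[(\vartheta-1)f\mid s].$$

In the last term we may subtract from $f$ its average over $y_i,y_j$. Cauchy–Schwarz then gives

$$\mathbb E(\nabla_eF)^2\le C\,\mathbb E\big[(\nabla_ef)^2+\operatorname{Var}_if+\operatorname{Var}_jf\big].\tag{11}$$

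By (8), $\mathbb E\operatorname{Var}_if\le\mathcal E_i(f)$. Also $\mathbb E(\nabla_ef)^2\le C\mathcal E_e(f)$, because $s_e=1$ has conditional probability at least $1/C$. Combining (9)–(11) proves the lemma. ∎

**Lemma 3.** *Fix $L$. If $\zeta$ is sufficiently small in terms of $L$, then for every cube $\Lambda$ of side $L$, the operator $H_\Lambda=\sum_{u\in U_\Lambda}H_u$ satisfies*

$$\|H_\Lambda f\|^2\ge\tfrac12\gamma_0\langle f,H_\Lambda f\rangle.$$

*Proof.* Condition on the variables outside $U_\Lambda$. Compare the conditional law with the frozen model in which, for $i\in B_b$, the number $z_i$ is $z_b$ evaluated at the active count of $B_b\setminus\Lambda$. By (7), corresponding rates differ by at most $\tau=CL^d\zeta$.

Each of the two negative generators is similar to a symmetric matrix. Its diagonal entries are $\sum_{u\in U_\Lambda}(\eta_u+r_u(\eta))$, and its entry between $\eta$ and $\eta+u$ is $-\sqrt{r_u(\eta)}$. By their row sums, these two matrices differ in operator norm by at most $|U_\Lambda|(\tau+\sqrt\tau)$. For small $\zeta$ this is at most $\gamma_0/2$.

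Weyl's inequality and Lemma 2 show that every nonzero eigenvalue of the conditional operator is at least $\gamma_0/2$. This gives the claim conditionally. Average over the outside values. ∎

### 5.2 From cubes to the whole image

If $u\ne v$ and $\eta_u=\eta_v=0$, put $r_{uv}=\pi(\eta+u+v)/\pi(\eta)$. Otherwise put $r_{uv}=0$. Define

$$K_{uv}=r_ur_v-r_{uv}.$$

We use the following form of the Bochner identity [14].

**Lemma 4.** *For all $u,v\in U$, we have $\langle H_uf,H_vf\rangle\ge\mathbb E[K_{uv}\nabla_uf\,\nabla_vf]$.*

*Proof.* For $u=v$, the left side is $\mathbb E[(\eta_u+r_u^2)(\nabla_uf)^2]$, and $K_{uu}=r_u^2$.

For $u\ne v$, fix the other variables. Let the states $00,10,01,11$ have relative weights $1,\alpha,\alpha',\kappa$. After subtracting a constant, write the corresponding values of $f$ as $0,X,Y,X+Y+Q$. The weighted sum of $H_uf\cdot H_vf$ is

$$\alpha\alpha'XY-\kappa X(Y+Q)-\kappa Y(X+Q)+\kappa(X+Q)(Y+Q)=(\alpha\alpha'-\kappa)XY+\kappa Q^2.$$

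Discard the last term and average over the other variables. ∎

**Proposition 1.** *There are $M$ and $\gamma>0$, depending only on $d,\mathcal N,\bar c,W$, such that $\pi$ has gap at least $\gamma$ whenever (3) holds and no word is $M$-rare. Infinite weights $\lambda_b$ are allowed.*

*Proof.* Say that two variables *touch* if their supports intersect. Each variable touches at most $C$ variables, including itself.

**Separating the histogram term.** Define a matrix $P(\eta)$ by

$$P_{ij}=g_ig_j\,z_b(N_b)\big(z_b(N_b)-z_b(N_b+1)\big)\qquad(i,j\in B_b),$$

with all other entries zero. By Lemma 1, each block is a nonnegative multiple of $gg^{\mathsf T}$, so $P$ is positive semidefinite.

Variables that do not touch share no factor of $G$. For these pairs, (5) and (7) give $K_{uv}=P_{uv}$ exactly. For all pairs,

$$|P_{uv}|\le C\zeta\sqrt{r_ur_v},\qquad |K_{uv}|\le R\sqrt{r_ur_v}.\tag{12}$$

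The first bound follows from (7). For the second, both $r_ur_v$ and $r_{uv}$ lie between $0$ and $R\min(r_u,r_v)$.

**Averaging over cubes.** Let $\Lambda$ range over all lattice cubes of side $L$, and put

$$\omega_{uv}=L^{-d}\,\#\{\Lambda:u,v\in U_\Lambda\}\in[0,1].$$

If $u$ and $v$ touch, then $1-\omega_{uv}\le C/L$. For each $u$, at most $CL^d$ variables $v$ have $\omega_{uv}>0$. Expanding the squares and applying Lemma 4 gives

$$\|Hf\|^2-L^{-d}\sum_\Lambda\|H_\Lambda f\|^2
=\sum_{u,v}(1-\omega_{uv})\langle H_uf,H_vf\rangle
\ge\mathbb E\sum_{u,v}(1-\omega_{uv})K_{uv}\nabla_uf\,\nabla_vf.\tag{13}$$

Now write

$$(1-\omega_{uv})K_{uv}=P_{uv}-\omega_{uv}P_{uv}+(1-\omega_{uv})(K_{uv}-P_{uv}).$$

We bound the three contributions to (13), assuming $\zeta\le1$ and using (12) and $2|XY|\le X^2+Y^2$.

- The first is nonnegative, because $P$ is positive semidefinite.
- The second has at most $CL^d$ nonzero entries per row, and contributes at least $-CL^d\zeta\,\mathcal E(f)$.
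- The third is supported on touching pairs, and contributes at least $-(C/L)\mathcal E(f)$.

Also $L^{-d}\sum_\Lambda\langle f,H_\Lambda f\rangle=\sum_u\omega_{uu}\mathcal E_u(f)\ge(1-C/L)\mathcal E(f)$. With Lemma 3, we obtain

$$\|Hf\|^2\ge\Big[\frac{\gamma_0}2\Big(1-\frac CL\Big)-\frac CL-CL^d\zeta\Big]\langle f,Hf\rangle.$$

Choose $L$ large. Then choose $M$ so large that Lemma 3 applies and the bracket is at least $\gamma=\gamma_0/4$. Every nonzero eigenvalue of $H$ is now at least $\gamma$. Since $\pi$ is positive, the kernel of $H$ consists of the constants. Hence

$$\gamma\operatorname{Var}_\pi f\le\sum_u\mathbb E_\pi[\eta_u(\nabla_uf)^2].\tag{14}$$

**Exact counts.** Let the relevant $\lambda_b$ tend to infinity. These bins have $m_b\ge M$, so (14) holds throughout, and both sides converge. The limiting chain has $z_b(N)=(h_b-N)/(a(m_b-N))$ for $N\le h_b$, so its rates are still at most $R$. ∎

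### 5.3 Sampling and the partition function

**Theorem 1.** *Fix $d$, $\mathcal N$, $\bar c<c^*$ and $W<\infty$. There is a constant $M$ such that the following hold for every model (2) satisfying (3), and every $\varepsilon\in(0,1)$.*

*(a) If no word is $M$-rare, then $\mu$ can be sampled within total variation distance $\varepsilon$ in $O(n^2+n\log(1/\varepsilon))$ operations. Moreover, $Z$ can be estimated within a factor $1\pm\varepsilon$, with probability at least $3/4$, in $\operatorname{poly}(n,1/\varepsilon)$ operations.*

*(b) If $k$ words are $M$-rare, both tasks take $2^{Mk}\operatorname{poly}(n,1/\varepsilon)$ operations.*

*The constants do not depend on the number of words, the bins, the epitome or the weights $\lambda_b$.*

*Proof.* (a) Tabulate all $\phi_b$ in $O(\sum_bm_b^2)=O(n^2)$ operations. Starting from $\eta=0$, repeatedly choose $u\in U$ uniformly and flip it with probability $(\eta_u+r_u)/(2R)$. If the counts $N_b$ are stored, each step takes $O(1)$ operations.

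This lazy chain has gap at least $\gamma/(2R|U|)$, and $|U|=O(n)$. Its distance from $\pi$ after $t$ steps is therefore at most

$$\pi(0)^{-1/2}\exp\Big(-\frac{\gamma t}{2R|U|}\Big).$$

Given $x$, each edge variable is independently zero with probability at least $1/C$. Given $(x,s)$, each marked voxel is independently passive with probability $a/\rho_i\ge1/C$. Thus $\pi(0)\ge e^{-Cn}$, and $O(n^2+n\log(1/\varepsilon))$ steps suffice. Restoring the passive voxels does not increase total variation distance.

To estimate $Z$, let $J=1+\lceil\sum_{i\sim j}c_{ij}\rceil$, and let $Z_t$ be the partition function with smoothness weights $(t/J)c_{ij}$. The value $Z_0$ factors over the bins, and is computed from the coefficients of the polynomials $\prod_{i\in B_b}(1+e^{-w_i}\xi)$. Each ratio $Z_{t+1}/Z_t$ is the expectation, in model $t$, of

$$\exp\Big(-J^{-1}\sum_{i\sim j}c_{ij}|x_i-x_j|\Big)\in[e^{-1},1].$$

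All these models satisfy (3). Polynomially many samples estimate every ratio to relative error $\varepsilon/(4J)$, with overall probability at least $3/4$. Multiply the estimates.

(b) Choose $M$ for the unary bound $W+\Delta\bar c$. Enumerate the at most $2^{Mk}$ feasible labelings of the voxels in rare bins. Each leaves an instance on the other voxels that satisfies this larger unary bound and has no rare words. Estimate the total weight of each labeling by (a), taking medians to make all estimates accurate simultaneously. Their sum estimates $Z$. To sample, select a labeling in proportion to its estimated weight and apply (a) to the remaining voxels. ∎

**Remark.** If all $m_b\ge M$, part (a) also holds for the $\ell_1$ histogram penalty of [2]. Only Lemma 1 uses the form of $\psi$. Its monotonicity argument and the case $N\le3m/4$ are unchanged. For $N>3m/4$, the sequence $\psi(t)=e^{-\lambda|t-h|}$ is geometric on $t\ge N$, so $z(N)=z(N+1)$.

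## 6 Hardness Results

We now show that $c^*$ cannot be replaced by any larger value. Above it, a cube stores one bit in its phase, and a word shared by two cubes rewards opposite bits. The use of phases to encode Max-Cut follows Sly [19]; see also [10].

**Theorem 2.** *Fix $c>c^*$, $\lambda\in(0,\infty]$ and any $M$. Consider models (2) on finite sets $V\subset\mathbb Z^d$ with $c_{ij}=c$, $w=0$, all $\lambda_b=\lambda$, and all $m_b\ge M$. For some $\delta>0$, approximating $Z$ within a factor $e^{\delta n}$ is NP-hard. Unless $\mathrm{NP}=\mathrm{RP}$, no polynomial-time algorithm samples $\mu$ within total variation distance $1/4$.*

*Proof.* For some $\delta_0>0$, it is NP-hard to estimate the maximum cut $\mathrm{OPT}$ of a cubic graph on $k$ vertices within additive error $\delta_0k$ [20].

**The effect of one word.** Take $p$ from Fact 2. For independent $X,X'\sim\operatorname{Bin}(T,p)$, put

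$$A=\mathbb E\,e^{-\lambda(X-X')^2},\qquad A'=\mathbb E\,e^{-\lambda(X+X'-T)^2}.$$

When $\lambda=\infty$, read these as the probabilities that the squared expressions vanish. We have $A\ge\Pr(X=X')\ge1/(T+1)$. Since $p>1/2$, Hoeffding's inequality gives $0<A'\le e^{-\Omega(T)}$. Fix $T\ge M$ such that

$$(A/A')^{\delta_0}>64.\tag{15}$$

By Fact 2, there is a fixed cube with $3T$ voxels, called *ports*, whose law is pointwise within a factor of $2$ of the mixture (1). We can replace $p$ by a nearby rational number while preserving this property and (15). Call the two components of (1) the *phases*.

**Construction.** Place one copy of the cube for each vertex of the cubic graph, with no lattice edges between copies. For each edge of the cubic graph, create a word consisting of $T$ unused ports from each of its two cubes, with target $T$. Under (1), this word has average weight $A$ if the phases differ, and $A'$ if they agree.

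For each cube, create one more word. It contains the non-port voxels and $2S$ new isolated voxels, and has target $S$. If $j$ non-port voxels are foreground, summing over the isolated voxels gives

$$\sum_t\binom{2S}{S+t}e^{-\lambda(j+t)^2}.$$

After division by $\binom{2S}S$, this tends to $\sum_{t\in\mathbb Z}e^{-\lambda t^2}$ as $S\to\infty$, by dominated convergence. The limit does not depend on $j$. Fix $S\ge M$ so that the sum is within a factor of $2$ of a constant for all possible $j$.

Every word has at least $M$ voxels, and $n$ is a constant multiple of $k$.

**Partition function.** Replace each port law by (1), and each of the preceding sums by its constant. This changes the weight of every port labeling by a factor between $4^{-k}$ and $4^k$. In the resulting ideal model, a phase assignment $\sigma$ has weight proportional to $(A/A')^{\operatorname{cut}(\sigma)}$. Since there are $2^k$ assignments,

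$$\big|\ln Z-\theta k-\mathrm{OPT}\ln(A/A')\big|\le k\ln8$$

for a constant $\theta$. Choose $\delta$ with $\delta n\le k\ln2$. By (15), an $e^{\delta n}$-approximation of $Z$ determines $\mathrm{OPT}$ within $\frac23\delta_0k$. The remaining slack allows the constants to be stored to finite precision.

**Sampling.** Given a sample from $\mu$, draw a phase for each cube from its posterior under (1), conditional on the cube's ports. The resulting joint law of ports and phases is at most $16^k$ times the ideal law. Hence

$$\Pr\big(\operatorname{cut}(\sigma)<\mathrm{OPT}-\delta_0k\big)\le16^k\,2^k\,(A'/A)^{\delta_0k}\le2^{-k}.$$

A polynomial-time sampler with error $1/4$ would therefore imply $\mathrm{NP}\subseteq\mathrm{BPP}$, and so $\mathrm{NP}=\mathrm{RP}$. ∎

## 7 Discussion and Conclusions

For bounded unary terms and dictionaries without rare words, inference in the epitome model is tractable below the critical point of the voxel lattice and NP-hard above it. The number of words plays no role in the running-time bound. After reparameterization, the histogram has little effect inside any fixed cube, and its remaining contribution is positive semidefinite however the words are arranged. The samples give voxel marginals and the distribution of a structure's volume to any prescribed additive accuracy.

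These results concern the Gibbs distribution and give no guarantee for minimizing the energy. We do not treat $c=c^*$. The constant $M$ depends on the unary bound and on the distance to criticality, and we have not optimized it or tested the sampler on brain images. The relaxation time is $O(n)$ steps, so only the initial approach to equilibrium needs quadratically many. An entropy version of Proposition 1 would make this nearly linear as well, and remains open.

## References

[1] K. Motwani, N. Adluru, C. Hinrichs, A. Alexander, and V. Singh. Epitome driven 3-D Diffusion Tensor image segmentation: on extracting specific structures. In *NIPS*, 2010.

[2] C. Rother, V. Kolmogorov, T. Minka, and A. Blake. Cosegmentation of image pairs by histogram matching: Incorporating a global constraint into MRFs. In *CVPR*, 2006.

[3] L. Mukherjee, V. Singh, and C. Dyer. Half-integrality based algorithms for cosegmentation of images. In *CVPR*, 2009.

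[4] R. Bauerschmidt and B. Dagallier. Log-Sobolev inequality for near critical Ising models. *Comm. Pure Appl. Math.*, 77, 2024.

[5] J. Ding, J. Song, and R. Sun. A new correlation inequality for Ising models with external fields. *Probab. Theory Related Fields*, 186, 2023.

[6] M. Aizenman, D. Barsky, and R. Fernández. The phase transition in a general class of Ising-type models is sharp. *J. Stat. Phys.*, 47, 1987.

[7] A. Raoufi. Translation-invariant Gibbs states of the Ising model: General setting. *Ann. Probab.*, 48, 2020.

[8] S. L. Lu and H.-T. Yau. Spectral gap and logarithmic Sobolev inequality for Kawasaki and Glauber dynamics. *Comm. Math. Phys.*, 156, 1993.

[9] N. Cancrini and F. Martinelli. On the spectral gap of Kawasaki dynamics under a mixing condition revisited. *J. Math. Phys.*, 41, 2000.

[10] C. Carlson, E. Davies, A. Kolla, and W. Perkins. Computational thresholds for the fixed-magnetization Ising model. In *STOC*, 2022.

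[11] N. Anari, F. Koehler, and T.-D. Vuong. Trickle-down in localization schemes and applications. In *STOC*, 2024. arXiv:2407.16104.

[12] F. Koehler, H. Lee, and A. Risteski. Sampling approximately low-rank Ising models: MCMC meets variational methods. In *COLT*, 2022.

[13] Z. Chen and Y. Gu. Fast sampling of b-matchings and b-edge covers. In *SODA*, 2024.

[14] A.-S. Boudou, P. Caputo, P. Dai Pra, and G. Posta. Spectral gap estimates for interacting particle systems via a Bochner-type identity. *J. Funct. Anal.*, 232, 2006.

[15] Y. Kondratiev, T. Kuna, and N. Ohlerich. Spectral gap for Glauber type dynamics for a special class of potentials. *Electron. J. Probab.*, 18, 2013.

[16] S. Knabe. Energy gaps and elementary excitations for certain VBS-quantum antiferromagnets. *J. Stat. Phys.*, 52, 1988.

[17] M. E. Fisher. Transformations of Ising models. *Phys. Rev.*, 113, 1959.

[18] X. Chen, W. Feng, Y. Yin, and X. Zhang. Rapid mixing of Glauber dynamics via spectral independence for all degrees. In *FOCS*, 2021.

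[19] A. Sly. Computational transition at the uniqueness threshold. In *FOCS*, 2010.

[20] P. Berman and M. Karpinski. On some tighter inapproximability results. In *ICALP*, 1999.
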